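# On the Number of Parities Needed for Boosting DNF

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting approximates an $s$-term DNF to error $\varepsilon$ by a weighted majority vote of $O(s^2\log(1/\varepsilon))$ parities. Bshouty and Gavinsky made this size adaptive, so that better weak hypotheses give a shorter vote. We ask how short the vote can be when both the parities and their real weights are chosen in the best possible way.

We show that in the worst case only a constant factor can be saved. For $e^{-s}\le\varepsilon\le s^{-17}$, an explicit read-once DNF needs $\Omega(s^2\log(1/\varepsilon))$ parities under the uniform distribution. For the exponential loss minimized by *AdaBoost*, the same bound holds up to constant $\varepsilon$. For constant classification error, we show that $s^{2-o(1)}$ parities are needed if the parities are short.

The method also applies to exact representation. We exhibit $s$-term DNF on $n$ variables whose threshold density is $\Omega(s^2n/\log s)$, so the classical bound $O(s^2n)$ is tight up to a logarithmic factor. In particular, a read-once DNF may need $n^{3-o(1)}$ parities.

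## 1. Introduction

A boosting algorithm combines weak hypotheses, each only slightly better than a random guess, into an accurate final hypothesis. Suppose that the $i$'th weak hypothesis has error $1/2-\gamma_i$ under the distribution it was built for. Then *AdaBoost* (Freund and Schapire, 1997) produces a weighted majority vote whose error is at most $\exp(-2\sum_i\gamma_i^2)$.

Jackson (1997) used boosting to learn DNF with membership queries under the uniform distribution. His weak hypotheses are parities: for an $s$-term DNF, every distribution admits a parity, possibly negated, with $\gamma_i\ge 1/(4s+2)$. Hence a vote of $O(s^2\log(1/\varepsilon))$ parities has error at most $\varepsilon$.

Taking $\varepsilon<2^{-n}$ shows that a vote of $O(s^2n)$ parities computes the DNF exactly (see also Bruck and Smolensky, 1992, Krause and Pudlák, 1997). The least size of an exact vote is called the *threshold density* of the function.

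### 1.1 Adaptive Hypothesis Size

Bshouty and Gavinsky (2002) modified *AdaBoost* so that its distributions are polynomially smooth, which allows it to be used for learning DNF. Their algorithm *QuickFilt* outputs a vote of
$$O\left(\log(1/\varepsilon)\big/\,\overline{\gamma^2}\right)$$
parities, where $\overline{\gamma^2}$ is the mean of the $\gamma_i^2$'s that actually occur. They suggest that these may often exceed Jackson's guarantee.

This raises a question. Does every DNF have a vote that is much shorter than $s^2\log(1/\varepsilon)$, which an adaptive booster could reach if it were given good enough parities?

### 1.2 Weak Learners: Adversarial versus Favorable

The known lower bounds for boosting do not answer this question. Freund's (1995) bound on the number of iterations uses an adversarial weak learner. Grønlund, Larsen and Mathiasen (2019) bound the margins of short votes over a specially constructed base class. Alon, Gonen, Hazan and Moran (2023) show by counting that votes of halfspaces may need nearly $1/\gamma^2$ members. In our question the base class is prescribed, the weak learner is as favorable as possible, and the targets are too few for counting to give $s^2$.

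The closest work concerns threshold density. Bruck (1990) bounds it from below by the reciprocal of the largest Fourier coefficient, and Forster's (2002) theorem, applied to the matrix $f(x\oplus y)$, gives the same quantity. For an $s$-term DNF this is at most $2s+1$. The method of Krause and Pudlák (1997) gives exponential bounds for circuits of depth three and more (see Sherstov and Wu, 2019). For DNF we know of no earlier bound that is superlinear in the length of the formula, even for exact representation.

### 1.3 Our Results

We answer the question negatively. All our targets are *tribes* functions (Ben-Or and Linial, 1985): disjunctions of $s$ terms of width $w$ on disjoint variables, so that $n=sw$. The weights of a vote are arbitrary real numbers, and no margin is assumed.

- **Small error (Theorem 10).** For $e^{-s}\le\varepsilon\le s^{-17}$ and a suitable $w=O(\log s)$, error $\varepsilon$ under the uniform distribution requires $\Omega(s^2\log(1/\varepsilon))$ parities. This matches the upper bound.
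- **Exponential loss (Theorem 11).** For this loss the same bound holds for all $\varepsilon$ between $e^{-s}$ and a constant. It follows that on some targets *AdaBoost* has $\overline{\gamma^2}=O(1/s^2)$, whichever parities it receives.
- **Exact representation (Theorem 8).** The threshold density is $\Theta(s2^w)$ when $4\le 2^w\le s^2$. For larger $w\le\mathrm{poly}(s)$ it lies between $\Omega(s^2n/\log s)$ and $O(s^2n)$.
- **Constant error (Theorem 13).** Error $1/20$ requires $s^{2-o(1)}$ parities, provided that each parity has $s^{o(1)}$ variables.

The case of constant classification error with parities of unrestricted length remains open.

Two ingredients of the proof are classical. Removing long parities by random averaging follows Krause and Pudlák (1997). Refuting a vote by distributions that its members cannot tell apart goes back to Minsky and Papert (1969) and to Aspnes, Beigel, Furst and Rudich (1994). Our contribution is the construction of such distributions for a given short vote, with enough smoothness to tolerate errors.

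## 2. Definitions and Notation

Let $w\ge2$, $q=2^w$, $B=\mathbb F_2^w$ and $B^*=B\setminus\{0\}$. An instance $x\in X=B^s$ consists of $s$ *blocks* $x_1,\dots,x_s$. Our target is the read-once $s$-term DNF
$$f(x)=f_{s,w}(x)=\begin{cases}1&\text{if }x_j=0\text{ for some }j,\\-1&\text{otherwise.}\end{cases}$$
Its set of negative instances is $X_0=(B^*)^s$. Expectations are over the uniform distribution unless stated otherwise. We write $\mathbf E_*$ for the mean over $B^*$, and $z_\pm=\max\{\pm z,0\}$.

For $a\in X$, the *parity* $\chi_a$ is $\chi_a(x)=\prod_j\chi_{a_j}(x_j)$, where $\chi_b(y)=(-1)^{\langle b,y\rangle}$. It *meets* block $j$ if $a_j\ne0$. A *vote* is a function $p=\sum_{a\in S}c_a\chi_a$ with real coefficients, and its *size* is $|S|$. Its hypothesis is $\operatorname{sign}(p)$, where $\operatorname{sign}(0)=1$. We put
$$\mathbf{Err}[p]=\Pr[\operatorname{sign}(p)\ne f],\qquad \mathbf{Loss}[p]=\mathbf E\left[e^{-fp}\right]\ \ge\ \mathbf{Err}[p].$$
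The threshold density $\operatorname{dns}(f)$ is the least size of a vote with $\mathbf{Err}[p]=0$.

Suppose that *AdaBoost* is executed over $X$, starting from the uniform distribution, with parities and their negations as weak hypotheses. After $T$ iterations it holds a vote $p_T$ of size at most $T$, and
$$\mathbf{Loss}[p_T]=\prod_{i=1}^T\sqrt{1-4\gamma_i^2}\le\exp\Big(-2\sum_{i=1}^T\gamma_i^2\Big)\tag{1}$$
(Freund and Schapire, 1997, Schapire and Singer, 1999). The upper bounds quoted in the introduction follow from (1) and the first of the following facts.

**Fact 1 (Jackson, 1997)** *For every $s$-term DNF $f$ and every distribution $D$, some parity satisfies $|\mathbf E_D[f\chi_a]|\ge1/(2s+1)$.*

**Fact 2 (Alon, 2009)** *There is a constant $c_1>0$ such that the following holds for $q^{-1/2}\le\theta<1/4$. A real $q\times q$ matrix with unit diagonal, whose other entries have absolute value at most $\theta$, has rank at least $c_1\log_2 q/(\theta^2\log_2(1/\theta))$.*

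**Fact 3** *Let $P$ be a real polynomial of degree at most $D$ on a Boolean cube of any dimension.*

- *(Bonami, 1970.) $\mathbf E[P^4]\le9^D\,\mathbf E[P^2]^2$.*
- *(Harsha, Klivans and Meka, 2014.) If each bit of a uniform point is flipped independently with probability $\eta$, then $\operatorname{sign}(P)$ changes with probability at most $C_D\,\eta^{1/(4D+6)}$, where $C_D$ depends only on $D$.*

Fact 2 is needed only for Theorem 8(b), and Fact 3 only for Theorem 13.

## 3. Imitating Positive Instances by Negative Ones

In this section we develop our technique. A short vote sees a typical block through only a few parities. For these parities, a distribution on nonzero values can imitate a block that is zero with probability $\theta$. If $\theta$ is a large enough multiple of $1/s$, the imitated instance is usually positive, while the imitating one is always negative. We show that a short vote cannot have the correct sign on both.

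Throughout, $m\ge3$ is a constant and $s\ge32m$. We fix a vote $p=\sum_{a\in S}c_a\chi_a$ of size at most $k$, where $k\ge1$ is real, and denote
$$N=\lceil s/4\rceil,\qquad\theta=\frac{4m}N\le\frac{16m}{s}\le\frac12,\qquad K=\frac{144k}s+1.$$

### 3.1 Thinning a Vote

A *thinning* $\rho$ declares some blocks *free*, and assigns a vector $b_j\in B^*$ to each of the other blocks. Such a block is confined to the hyperplane $H_j=\{y:\langle b_j,y\rangle=1\}$, which does not contain $0$.

A parity $a\in S$ *survives* if $a_j\in\{0,b_j\}$ for every non-free $j$. All the other parities vanish when the non-free blocks are averaged over their hyperplanes.

We call $\rho$ *good* if there is a set $J$ of $N$ free blocks with two properties:

- **(G1)** For each $j\in J$, the set $A_j=\{0\}\cup\{a_j:a\text{ survives}\}$ has at most $K$ elements.
- **(G2)** For at least half of the $m$-element sets $Q\subseteq J$, no survivor meets all the blocks of $Q$.

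Given $x\in X_0$, we draw a random thinning as follows, independently for each block. Block $j$ is free with probability $1/2$. Otherwise $b_j$ is uniform among the $q/2$ vectors satisfying $\langle b_j,x_j\rangle=1$.

**Claim 4** *If $k\le\frac1{12}\left(\frac s{12m}\right)^m$, then for every $x\in X_0$ the random thinning is good with probability at least $1/2$.*

**Proof of Claim 4** A parity $a$ that meets $d_a$ blocks survives with probability at most $(1/2+1/q)^{d_a}\le(3/4)^{d_a}$. For all $d$ and $i$,
$$\binom di\Big(\frac34\Big)^d=3^i\binom di\Big(\frac14\Big)^i\Big(\frac34\Big)^{d-i}\le3^i.$$
Hence the sum of $\binom{d_a}i$ over the survivors has expectation at most $3^ik$. By the inequalities of Markov and Chebyshev, each of the following statements fails with probability at most $1/6$:

- the sum of $d_a$ over the survivors is at most $18k$;
- the sum of $\binom{d_a}m$ over the survivors is at most $6\cdot3^mk$;
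- at least $3s/8$ blocks are free.

Suppose that all three hold. At most $s/8$ blocks are met by more than $144k/s$ survivors, so we can choose $N$ free blocks satisfying (G1). The number of $m$-element sets that are entirely met by some survivor is at most
$$6\cdot3^mk\le\frac12\Big(\frac s{4m}\Big)^m\le\frac12\binom Nm,$$
which gives (G2). $\blacksquare$

For each good $\rho$, fix such a set $J$. Let $\lambda_\rho$ be the product distribution on the blocks outside $J$ that is uniform on $H_j$ for non-free $j$, and uniform on $B^*$ for free $j$. Define
$$g_\rho(y)=-\mathop{\mathbf E}_{v\sim\lambda_\rho}[p(y,v)],\qquad y\in B^J.$$
This is a linear combination of the survivors' restrictions to $J$. Since $v$ has no zero block, $f(y,v)=1$ exactly when $y$ has a zero block.

### 3.2 Imitating Pairs

Let $0\in A\subseteq B$. A *$\theta$-pair* for $A$ is a pair $(\nu,\nu')$ of distributions on $B^*$ such that
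$$\mathbf E_{\nu'}[\chi_a]=(1-\theta)\,\mathbf E_\nu[\chi_a]+\theta\qquad\text{for all }a\in A.\tag{2}$$
In other words, the parities in $A$ cannot distinguish $\nu'$ from the mixture that gives $0$ with probability $\theta$ and follows $\nu$ otherwise.

We give two constructions. The first yields distributions that are close to uniform.

**Claim 5** *Suppose that $|A|\le K\le q/2$ and $\theta^2K\le1/32$. Then $A$ has a $\theta$-pair whose densities $\varphi,\varphi'$ with respect to the uniform distribution on $B^*$ satisfy*
$$\mathbf E_*[\varphi^2],\ \ \mathbf E_*[\varphi'^2],\ \ \mathbf E_*[1/\varphi]\ \le\ 1+16\theta^2K.$$

**Proof of Claim 5** Let $h=\frac{q-1}{q-|A|}\sum_{b\in A}\chi_b$. For $a\in A$, the function $\chi_a\sum_{b\in A}\chi_b$ sums to $q$ over $B$ and equals $|A|$ at $0$. Therefore $\mathbf E_*[h\chi_a]=1$ for all $a\in A$. In particular,
$$\mathbf E_*[h]=1,\qquad\mathbf E_*[h^2]=\frac{|A|(q-1)}{q-|A|}\le2K.$$
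Define
$$\varphi'=1+\theta\,(h_+-\mathbf E_*[h_+]),\qquad\varphi=1+\frac\theta{1-\theta}\,(h_--\mathbf E_*[h_-]).$$
Both functions have mean $1$, are at least $1-2\theta\sqrt{2K}\ge1/2$, and have variance at most $8\theta^2K$. Moreover $\varphi'-(1-\theta)\varphi=\theta h$, which gives (2). Finally,
$$\mathbf E_*[1/\varphi]=1+\mathbf E_*[(\varphi-1)^2/\varphi]\le1+16\theta^2K.\qquad\blacksquare$$

The second construction gives no bound on the densities, but takes advantage of wide blocks.

**Claim 6** *If $q^{-1/2}\le\theta<1/4$ and $|A|<c_1w/(\theta^2\log_2(1/\theta))$, then $A$ has a $\theta$-pair.*

**Proof of Claim 6** Let $\mathcal P$ be the convex hull of the vectors $(\chi_a(y))_{a\in A}$ for $y\in B^*$. If there is no $\theta$-pair, then the polytopes $\mathcal P$ and $(1-\theta)\mathcal P+\theta(1,\dots,1)$ are disjoint. A separating hyperplane gives a linear combination $\psi$ of the parities in $A$ with
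$$\max_{B^*}\psi<(1-\theta)\min_{B^*}\psi+\theta\,\psi(0).$$
Since $0\in A$, we may add a constant to $\psi$ and assume that $\min_{B^*}\psi=0$. Then $\psi(0)>0$, and after scaling we have $\psi(0)=1$ and $0\le\psi<\theta$ on $B^*$. The matrix $(\psi(y+z))_{y,z\in B}$ has rank at most $|A|$, contradicting Fact 2. $\blacksquare$

### 3.3 Combining the Blocks

Let $\rho$ be good, and suppose that each $A_j$, $j\in J$, has a $\theta$-pair $(\nu_j,\nu_j')$. Put $\nu=\prod_{j\in J}\nu_j$ and $\nu'=\prod_{j\in J}\nu'_j$.

We define a third distribution $\sigma$ on $B^J$ by drawing the blocks in order:

- While at most $m$ zero blocks have appeared, $y_j$ is $0$ with probability $\theta$, and is drawn from $\nu_j$ otherwise.
- Once $m+1$ zero blocks have appeared, each remaining $y_j$ is drawn from $\nu'_j$.

The second rule limits the number of zero blocks, which will keep $\sigma$ sufficiently smooth in Section 5.

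**Proposition 7** *Let $g=g_\rho$, and let $Z$ be the event that $y$ has a zero block. Then*
$$(1-\theta)^N\,\big|\mathbf E_\nu[g]\big|+\mathbf E_{\nu'}[g]\ \le\ 2\,\mathbf E_\sigma[g_+\mathbf 1_Z].$$

**Proof of Proposition 7** Let $a$ be a survivor. By (2), under either rule the mean of $\chi_{a_j}(y_j)$ given the earlier blocks is $\mathbf E_{\nu'_j}[\chi_{a_j}]$. Consequently $\mathbf E_\sigma[g]=\mathbf E_{\nu'}[g]$.

Let $R\subseteq J$ with $|R|\le m$. Under $\sigma$, the set of zero blocks equals $R$ with probability
$$\pi_R=\theta^{|R|}(1-\theta)^{N-|R|}.$$
Given this event, the other blocks are independent, with distributions $\nu_j$. Let $G(R)$ be the corresponding conditional mean of $g$, so that $G(\emptyset)=\mathbf E_\nu[g]$.

Suppose that no survivor meets all the blocks of an $m$-element set $Q$. Then
$$\sum_{R\subseteq Q}(-1)^{|R|}G(R)=0.$$
Indeed, each survivor misses some $j\in Q$, and its contribution to $G(R)$ does not depend on whether $j\in R$. Hence $|G(\emptyset)|\le\sum_{\emptyset\ne R\subseteq Q}|G(R)|$.

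By (G2), this inequality holds for at least half of the sets $Q$. A uniformly random $Q$ contains a given nonempty $R$ with probability at most $(m/N)^{|R|}\le\theta^{|R|}/4$. Averaging over $Q$ gives
$$\frac12|G(\emptyset)|\le\frac14\sum_{1\le|R|\le m}\theta^{|R|}|G(R)|,$$
and therefore
$$2\pi_\emptyset|G(\emptyset)|\le\sum_{1\le|R|\le m}\pi_R|G(R)|.\tag{3}$$
Now we use $G=2G_+-|G|$, then (3) and the convexity of $z\mapsto z_+$:
$$\begin{aligned}\mathbf E_\sigma[g]&\le\pi_\emptyset|G(\emptyset)|+\sum_{1\le|R|\le m}\pi_R\big(2G(R)_+-|G(R)|\big)+\mathbf E_\sigma\big[g_+\mathbf 1_{\{m+1\text{ zero blocks}\}}\big]\\&\le-\pi_\emptyset|G(\emptyset)|+2\,\mathbf E_\sigma[g_+\mathbf 1_Z].\qquad\blacksquare\end{aligned}$$

We will mostly take $m=3$, so that $\theta\le48/s$. In this case there is a constant $c_0>0$ such that, for all large $s$, the condition
$$1\le k\le c_0\,s\min\{q,s^2\}\tag{4}$$
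implies the hypotheses of Claims 4 and 5. Indeed, (4) gives $k\le c_0s^3$, $K\le144c_0q+1$ and $\theta^2K\le48^2(144c_0+s^{-2})$, and we have $q\ge4$.

## 4. The Case of Exact Representation

**Theorem 8** *Fix $\alpha>0$, and let $s$ be sufficiently large.*

*(a) If $4\le2^w\le s^2$, then $\operatorname{dns}(f_{s,w})=\Theta(s2^w)$.*

*(b) If $2\log_2s\le w\le s^\alpha$, then for a constant $c_\alpha>0$ and $n=sw$,*
$$c_\alpha\frac{s^2n}{\log_2s}\le\operatorname{dns}(f_{s,w})\le O(s^2n).$$

**Proof of Theorem 8** The vote $\sum_j\mathbf 1_{\{x_j=0\}}-1/2$ represents $f$ and has size at most $sq$. The bound $O(s^2n)$ follows from (1) and Fact 1.

For the lower bounds, suppose that $p$ has size at most $k$ and $\mathbf{Err}[p]=0$. For every good $\rho$, the function $g_\rho$ is positive when $y$ has no zero block, and nonpositive otherwise. If all the sets $A_j$ had $\theta$-pairs, the left side of Proposition 7 would be positive and the right side would be zero. So it suffices to find a good thinning together with its pairs.

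For (a), take $m=3$ and $k=c_0sq$. Then (4) holds, and Claims 4 and 5 apply.

For (b), take $m=\lceil\alpha\rceil+4$ and $k=c_\alpha s^3w/\log_2s$, where $c_\alpha\le1$. Then $k\le s^{m-1}$, so Claim 4 applies. For large $s$ we have $q^{-1/2}\le1/s\le\theta\le16m/s<1/4$. If $c_\alpha$ is small enough, then
$$\frac{c_1w}{\theta^2\log_2(1/\theta)}\ge\frac{c_1s^2w}{256m^2\log_2s}>K,$$
and Claim 6 supplies the pairs. $\blacksquare$

For the usual balanced tribes, $2^w=\Theta(s)$, and the density is $\Theta(n^2/\log^2n)$. For $w=\lfloor2\log_2s\rfloor$ it is $\Theta(s^3)=\Theta(n^3/\log^3n)$.

The remaining factor $\log s$ in (b) corresponds to a known gap in coding theory. Suppose that an average $\psi$ of $\ell$ parities satisfies $|\psi|\le\beta$ on $B^*$, that is, the parities form a $\beta$-biased set. For $\beta=1/(3s)$, the vote $\sum_j\psi(x_j)-1/2$ represents $f$ with size at most $s\ell+1$. An asymptotic improvement of our lower bound would therefore improve the bound $\ell=\Omega(w/(\beta^2\log(1/\beta)))$ of Alon, Goldreich, Håstad and Peralta (1992).

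## 5. Small Error, or What Does Adaptiveness Gain?

When errors are allowed, Proposition 7 shows that they are significant under at least one of $\nu$, $\nu'$ and $\sigma$. We transfer this conclusion to the uniform distribution. For this purpose it is enough that the three distributions be smooth in the mean square.

Denote by $\xi=(-fp)_+$ the amount by which $p$ has the wrong sign.

**Claim 9** *There is a constant $C$ such that the following holds for all large $s$ and all $q\ge s$. If $p$ has size at most $k$, and $k$ satisfies (4), then*
$$\mathbf E[\xi^2]\ \ge\ \frac1C\Big(\frac sq\Big)^4e^{-Ck/s^2}\Big(\mathop{\mathbf E}_{x\in X_0}\sqrt{|p(x)|}\Big)^4.$$

**Proof of Claim 9** Take $m=3$. Then $N\theta^2=144/N\le576/s$ and $(1-\theta)^N\ge4^{-\theta N}=4^{-12}$. Since $q\ge s$, we also have $(q/(q-1))^s\le3$. Denote
$$V=\exp(16\theta^2KN)=\exp\big(O(1+k/s^2)\big),\qquad W=\sqrt{3V}\,(577q/s)^2.$$

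Draw $x$ uniformly from $X_0$, and then draw $\rho$ as in Subsection 3.1. For a non-free block, $(x_j,b_j)$ is uniform among the pairs with inner product $1$. Thus, given $\rho$, the blocks of $x$ are independent, and each is uniform on $B^*$ or on its hyperplane.

Fix a good $\rho$, and take the pairs from Claim 5. Let $\Delta_\rho^2$ be the mean of $\xi(y,v)^2$, where $y$ is uniform on $B^J$ and $v\sim\lambda_\rho$.

*Step 1: smoothness.* By Claim 5, each of $\nu_j$ and $\nu_j'$ has sum of squared probabilities at most $(1+16\theta^2K)/(q-1)$. Hence $q^N\sum_y\tau(y)^2\le3V$ for $\tau\in\{\nu,\nu'\}$.

Under $\sigma$, the set $R$ of zero blocks has at most four elements, and
$$\sigma(y)\le\theta^{|R|}\prod_{j\in J\setminus R}\tau_j(y_j),$$
where the choice of $\tau_j\in\{\nu_j,\nu_j'\}$ depends only on $R$ and $j$. Therefore
$$q^N\sum_y\sigma(y)^2\le3V\sum_{|R|\le4}(\theta^2q)^{|R|}\le3V(1+N\theta^2q)^4\le W^2.$$
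By the Cauchy–Schwarz inequality,
$$\mathbf E_{\tau\times\lambda_\rho}[\xi]\le W\Delta_\rho\qquad\text{for }\tau\in\{\nu,\nu',\sigma\}.\tag{5}$$

*Step 2: the vote is small under $\nu$.* We have $\xi=p_+$ on $X_0$, and $\xi=(-p)_+$ elsewhere. So (5) gives
$$\mathbf E_{\nu'}[g_\rho]\ge-W\Delta_\rho,\qquad\mathbf E_\sigma[(g_\rho)_+\mathbf 1_Z]\le W\Delta_\rho.$$
By Proposition 7, $|\mathbf E_\nu[g_\rho]|\le3\cdot4^{12}W\Delta_\rho$. Since $|p|=-p+2\xi$ on $X_0$, another use of (5) gives
$$\mathbf E_{\nu\times\lambda_\rho}|p|\le4^{13}W\Delta_\rho.$$

*Step 3: removing $\nu$.* Let $\Phi(x)=\prod_{j\in J}\varphi_j(x_j)$, where $\varphi_j$ is the density of $\nu_j$. By the Cauchy–Schwarz inequality and Claim 5,
$$\mathbf E\big[\sqrt{|p(x)|}\,\big|\,\rho\big]^2\le\mathbf E\big[|p|\Phi\,\big|\,\rho\big]\cdot\mathbf E\big[1/\Phi\,\big|\,\rho\big]\le4^{13}VW\Delta_\rho.\tag{6}$$

*Step 4: averaging over $\rho$.* Set $\Delta_\rho=0$ when $\rho$ is not good. We claim that $\mathbf E_\rho[\Delta_\rho^2]\le3\,\mathbf E[\xi^2]$.

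To see this, condition on the set of free blocks. At the cost of a factor $q/(q-1)$ per free block, we may bound $\Delta_\rho^2$ by the mean of $\xi^2$ in which all free blocks are uniform on $B$ and the others are uniform on their hyperplanes. This mean is defined for every $\rho$ and does not involve $J$. Averaging over the $b_j$'s makes the non-free blocks uniform on $B^*$, and passing to $B$ costs a factor $q/(q-1)$ for each of them. The total factor is $(q/(q-1))^s\le3$.

Claim 4 holds for every $x$. Together with (6) and Jensen's inequality, it gives
$$\frac12\mathop{\mathbf E}_{x\in X_0}\sqrt{|p(x)|}\le\mathbf E\big[\mathbf 1_{\{\rho\text{ good}\}}\sqrt{|p(x)|}\big]\le(4^{13}VW)^{1/2}\big(3\,\mathbf E[\xi^2]\big)^{1/4}.$$
The claim follows by taking fourth powers. $\blacksquare$

**Theorem 10** *There is a constant $c>0$ such that the following holds for all large $s$ and all $e^{-s}\le\varepsilon\le s^{-17}$. For some $w=O(\log s)$, every vote of size at most $cs^2\ln(1/\varepsilon)$ has error greater than $\varepsilon$ on $f_{s,w}$.*

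**Proof of Theorem 10** Let $t=\ln(1/\varepsilon)$ and $k=cs^2t$, where $c\le c_0$. Choose $w$ so that $2sk\le q<4sk$. Then $w=O(\log s)$, and (4) holds for large $s$.

The zero vote errs on all of $X_0$, which has measure at least $1/2$. We may therefore assume that $p\neq0$, and scale it so that $\max|p|=1$. Then $\mathbf E[\xi^2]\le\mathbf{Err}[p]$.

Every coefficient of $p$ has absolute value at most $\mathbf E|p|$, so $1\le k\,\mathbf E|p|$. The positive instances have measure at most $s/q$. Consequently
$$\mathop{\mathbf E}_{x\in X_0}\sqrt{|p(x)|}\ge\mathbf E\big[|p|\mathbf 1_{X_0}\big]\ge\frac1k-\frac sq\ge\frac1{2k}.$$
By Claim 9,
$$\mathbf{Err}[p]\ge\frac{e^{-Cct}}{C\,8^4k^8}=\frac{s^{-16}\,e^{-Cct}}{C\,8^4c^8t^8}.$$
The assumption on $\varepsilon$ gives $s^{-16}\ge e^{-16t/17}$. If $Cc\le1/34$, we obtain
$$\frac{\mathbf{Err}[p]}\varepsilon\ge\frac1{C\,8^4c^8}\cdot\frac{e^{t/34}}{t^8}.$$
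The last factor is bounded below by a positive constant for $t>0$. So the ratio exceeds $1$ when $c$ is small enough. $\blacksquare$

Thus, for this range of $\varepsilon$, the worst-case size of the hypotheses produced by Jackson's algorithm and by *QuickFilt* is optimal among all votes of parities. Changing the booster or the weak learner, or pruning and reweighting the vote afterwards, can save only a constant factor.

The cost comes from the majority vote itself. If the parities may be combined by an arbitrary function, then $s\lceil\log_2(s/\varepsilon)\rceil$ of them suffice, by the standard device of testing each term with $\lceil\log_2(s/\varepsilon)\rceil$ random parities of its variables.

We needed $\varepsilon\le s^{-17}$ only because a vote may be very large on the few instances where it errs. The exponential loss excludes this.

**Theorem 11** *There are constants $c,\varepsilon_0>0$ such that the following holds for all large $s$ and all $e^{-s}\le\varepsilon\le\varepsilon_0$. For some $w=O(\log s)$, every vote $p$ of size at most $cs^2\ln(1/\varepsilon)$ has $\mathbf{Loss}[p]>\varepsilon$ on $f_{s,w}$.*

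**Proof of Theorem 11** Let $t=\ln(1/\varepsilon)$ and $k=cs^2t$, where $c=\min\{c_0,1/(2C)\}$. Choose $w$ so that $st\le q<2st$. Then (4) holds for large $s$.

Suppose that $\mathbf{Loss}[p]\le\varepsilon$. Since $z_+^2\le e^z$, we have $\mathbf E[\xi^2]\le\varepsilon$. By Markov's inequality, $\Pr[|p|<1]\le e\varepsilon$. Hence, if $\varepsilon_0$ is small,
$$\mathop{\mathbf E}_{x\in X_0}\sqrt{|p(x)|}\ge1-\frac sq-e\varepsilon\ge\frac12.$$
Claim 9 now gives $e^{-t}\ge C^{-1}(4t)^{-4}e^{-t/2}$, which is false once $t$ exceeds a constant. $\blacksquare$

**Corollary 12** *There are constants $c,C'>0$ such that the following holds for all large $s$ and all $C's^2\le T\le cs^3$. For some read-once $s$-term DNF, every execution of $T$ iterations of AdaBoost as in Section 2 satisfies*
$$\frac1T\sum_{i=1}^T\gamma_i^2<\frac1{2cs^2},$$
*however the parities are chosen.*

**Proof of Corollary 12** Take $C'=c\ln(1/\varepsilon_0)$, apply Theorem 11 with $\ln(1/\varepsilon)=T/(cs^2)$, and compare with (1). $\blacksquare$

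So Fact 1 is tight on average over an entire execution, even for a weak learner that knows the target and plans its answers in advance.

## 6. Constant Error with Short Parities

We finally consider constant classification error. Here the target is a balanced tribes function, which has an exact vote of size at most $2s^2$ whose parities meet at most one block each. We show that a constant error does not reduce the exponent.

The proof compares the gradient of a polynomial with its value, an approach used by Kane (2014) to bound the sensitivity of polynomial threshold functions. A short and accurate vote must have a large gradient at many points. A polynomial of low degree has a small gradient on a constant fraction of every subcube. Noise stability makes these two statements incompatible.

**Theorem 13** *Fix $0<\delta<1$. Let $s$ be sufficiently large, $s\le2^w<2s$ and $1\le d\le\sqrt s$. Suppose that $p$ has size at most $s^{2-\delta}/d^2$, and that each of its parities meets at most $d$ blocks. Then $p$ has error greater than $1/20$ on $f_{s,w}$.*

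**Proof of Theorem 13** Suppose that $\mathbf{Err}[p]\le1/20$. In this proof we denote
$$k=\frac{s^{2-\delta}}{d^2},\qquad K=\frac{20dk}s+1,\qquad\eta=s^{-\delta/4},\qquad\kappa=\frac{\eta^2}d,\qquad D=\Big\lceil\frac{12}\delta\Big\rceil.$$
For large $s$ we have $K\le q/2$. The terms $o(1)$ below tend to zero as $s$ grows, uniformly in $p$ and $d$.

*Step 1: pivotal blocks.* Let $p_j(x)$ be the value of $p$ after block $j$ of $x$ is set to zero. Call $j$ *pivotal* at $x\in X_0$ if it is met by at most $20dk/s$ parities of $p$ and $p(x)<0\le p_j(x)$. Let $Y(x)$ be the fraction of blocks that are pivotal at $x$.

The set $X_0$ has measure at least $1/3$, and the set of instances with exactly one zero block has measure at least $1/6$. At most $s/20$ blocks are met by too many parities. For uniform $x\in X_0$ it follows that
$$\mathbf E[Y(x)]\ge1-\frac3{20}-\frac6{20}-\frac1{20}=\frac12.$$

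*Step 2: stability.* Let $x,x'\in X_0$ be independent and uniform. For a set $R$ of blocks, let $x^R$ be $x$ with the blocks in $R$ taken from $x'$. For a set $I$ of blocks, we view $P(R)=p(x^R)$ as a function on the Boolean cube of subsets $R\subseteq I$.

This function has degree at most $D$ unless some parity meets more than $D$ blocks of $I$. If $I$ contains each block independently with probability at most $\eta/d$, the exception has probability at most $s^2\eta^{D+1}\le1/s$.

Now let $I$ contain each block independently with probability $\kappa$, and let $R$ be a uniform subset of $I$. We claim that
$$\Pr\big[\operatorname{sign}p(x)\ne\operatorname{sign}p(x^R)\big]=o(1).$$
Indeed, let $I'$ contain each block with probability $\eta/d$. Let $R_0$ be a uniform subset of $I'$, and let $R_1$ contain each element of $I'$ with probability $\eta/2$, all independently. The pair $(x^{R_0},x^{R_0\triangle R_1})$ has the same distribution as $(x,x^R)$. The claim follows by conditioning on $x,x',I'$ and applying the second part of Fact 3.

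The same argument applies to every $p_j$, whose parities are no more numerous and no longer than those of $p$. Hence
$$\mathbf E\,|Y(x)-Y(x^R)|=o(1).\tag{7}$$

*Step 3: the gradient is often small.* Let $\beta=9^{-D}/8$ and $L=8D/\beta$. Call $R\subseteq I$ *calm* if
$$\sum_{j\in I}\big(P(R\triangle\{j\})-P(R)\big)^2\le L\,P(R)^2.$$
Fix $x,x',I$ such that $P$ has degree at most $D$. By the first part of Fact 3 and the Paley–Zygmund inequality, $P(R)^2\ge\mathbf E[P^2]/2$ with probability at least $2\beta$. By Parseval's identity, the sum on the left has mean at most $4D\,\mathbf E[P^2]$, so it exceeds $(4D/\beta)\,\mathbf E[P^2]$ with probability at most $\beta$. Thus $R$ is calm with probability at least $\beta$.

It follows that $\mathbf E[Y(x)\mathbf 1_{\{R\text{ calm}\}}]\ge\beta/2-o(1)$. By (7), the same holds with $Y(x^R)$ in place of $Y(x)$. Exchanging $x$ and $x'$ on $R$ preserves their distribution, and we obtain
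$$\mathbf E\big[Y(x)\mathbf 1_{\{\emptyset\text{ calm}\}}\big]\ge\frac\beta2-o(1).\tag{8}$$

*Step 4: pivotal blocks make the gradient large.* Fix $x$ with $Y(x)>0$, and let $j$ be pivotal. For $y\in B$ define
$$\psi_j(y)=\frac{p(x_1,\dots,x_{j-1},y,x_{j+1},\dots,x_s)}{p(x)}-1.$$
This is a combination of at most $K$ parities, and $\psi_j(0)\le-1$. Let $M=\max|\psi_j|\ge1$. The Cauchy–Schwarz inequality and Parseval's identity give $\mathbf E[\psi_j^2]\ge M^2/K$. Since $\min\{1,\psi_j^2\}\ge\psi_j^2/M^2$,
$$\mathbf E_*\big[\min\{1,\psi_j^2\}\big]\ge\frac1K-\frac1q\ge\frac1{2K}.$$

Given $x$, the quantity
$$\Gamma=\sum_{j\text{ pivotal}}\mathbf 1_{\{j\in I\}}\min\{1,\psi_j(x'_j)^2\}$$
is therefore a sum of independent variables in $[0,1]$, with mean at least $\kappa sY(x)/(2K)$. If $\emptyset$ is calm, then $\Gamma\le L$. Using $e^{-z}\le1-z/2$ on $[0,1]$, we get
$$\Pr[\emptyset\text{ calm}\mid x]\le e^L\,\mathbf E[e^{-\Gamma}\mid x]\le\exp\Big(L-\frac{\kappa sY(x)}{4K}\Big).$$
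Since $ze^{-uz}\le1/u$ for $u>0$, it follows that
$$\mathbf E\big[Y(x)\mathbf 1_{\{\emptyset\text{ calm}\}}\big]\le\frac{4e^LK}{\kappa s}\le4e^L\big(20s^{-\delta/2}+s^{(\delta-1)/2}\big)=o(1).$$
This contradicts (8). $\blacksquare$
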